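# Exaggeration without Divergence: the Two Stable Linear Architectures for Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon showed that approximate value iteration converges on every discounted Markov decision process if the function approximator never exaggerates differences in max norm. We ask which approximators can exaggerate and still keep this guarantee. Both of Gordon's own examples of exaggeration keep it, and they belong to the only exceptional family of linear architectures. A linear class containing the constants has a fitting rule which converges on every discounted process if and only if the convex hull of its feature vectors is a simplex or a cross-polytope. We also prove a sharp version for a single discount. For continuous rules which commute with adding constants, the gap between 1 and the largest discount that a class can tolerate equals, up to absolute constant factors, the distance from its feature hull to the nearer of the two shapes. The constants depend on neither the number of features nor the number of states. The exceptional rules perform exact value iteration for a derived two-player game.

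Keywords: dynamic programming, value iteration, function approximation, span seminorm, contractive projections

## 1 Introduction and background

Approximate value iteration alternates a dynamic programming backup with a fitting step. Gordon [Gor95] proved that it converges on every discounted Markov decision process (MDP) when the fitting step is a nonexpansion in max norm, as averagers are. He gave two examples of approximators which exaggerate instead: linear regression on three equally spaced points, and a CMAC with four receptive fields on six states. The CMAC diverges on a nondiscounted process whose goal is reset to zero at each backup.

Yet no discounted MDP on the same states makes either example diverge under the ordinary backup. So some exaggeration is harmless, and we would like to know how much is gained by allowing it.

Later work has mostly followed two lines. The first keeps the fitting step nonexpansive, or nearly so, by means of representative states [TV96, ZLKB19], normalized projections [SL08], or constrained regression [Liz11]. This gives sufficient conditions. The second fixes the process and characterizes convergence by the spectrum of a matrix built from its transitions [PKBK22, WGP25]. Neither line determines which function classes can be trusted before the process is known.

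We will settle that question for linear classes with an intercept, first for all discounts at once and then for a single discount. The relevant measure of exaggeration is the span seminorm, whose use in dynamic programming is classical [Dob56, Put94]. Our contribution is the classification of the projections which do not expand it, or expand it only slightly.

The closest mathematical results concern ordinary norms. Douglas [Dou65] described the contractive projections on $L^1$; see [Ran01] for a survey. Zippin [Zip81] showed that the range of a projection of max norm close to 1 is almost isometric to $\ell_\infty^d$. Kitaev [Kit24] proved a dimension-free structure theorem for almost idempotent quantum channels. We use Zippin's theorem and adapt a lattice argument of Douglas. These results do not cover the span seminorm, for which there are two model shapes and we must exclude everything between them.

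## 2 Definitions and a basic threshold

Fix a finite state space $S$. Write $\|V\|$ for the max norm of $V\in\mathbb R^S$, and $\operatorname{sp}V=\max V-\min V$ for its span. An MDP with finitely many actions and discount $\gamma\in(0,1)$ has the backup operator

$$(TV)(x)=\min_a\Big(c_{xa}+\gamma\sum_y p_{axy}V(y)\Big).$$

As in the discounted case of [Gor95], this formula is applied at every state. We have $T(V+t)=TV+\gamma t$ for constants $t$, and $\operatorname{sp}(TU-TV)\le\gamma\operatorname{sp}(U-V)$. A Markov process is an MDP with one action.

DEFINITION: A mapping $M:\mathbb R^S\to\mathbb R^S$ is *$\gamma$-safe* if iteration of $M\circ T$ converges from every initial guess, for every MDP on $S$ with discount $\gamma$. It is *safe* if it is $\gamma$-safe for all $\gamma<1$. It is *regular* if it is continuous and $M(V+t)=MV+t$ for constants $t$. For regular $M$, let $\tau(M)\in[0,\infty]$ be its Lipschitz constant in the span seminorm.

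An approximator which looks only at a sample of states is a special case. If $M$ is linear and regular, with rows $r_x$, then $\tau(M)=\frac12\max_{x,y}\|r_x-r_y\|_1$. This is Dobrushin's coefficient, applied to a matrix which may have negative entries.

**Lemma 2.1** *Let $f,g,u,v\in\mathbb R^S$. Suppose every value of $u-v$ lies between $\gamma\min(f-g)$ and $\gamma\max(f-g)$. Then some Markov process with discount $\gamma$ has $Tf=u$ and $Tg=v$.*

PROOF: From each state move to a maximizer or a minimizer of $f-g$, with probabilities chosen so that the transition matrix $P$ satisfies $\gamma P(f-g)=u-v$. Use the costs $u-\gamma Pf$. □

**Theorem 2.1 (Threshold)** *A regular $M$ is $\gamma$-safe if $\gamma\tau(M)<1$, and is not $\gamma$-safe if $\gamma\tau(M)>1$.*

PROOF: Put $F=M\circ T$, so that $F(V+t)=FV+\gamma t$. If $\gamma\tau(M)<1$, then $F$ is a contraction on $\mathbb R^S$ modulo constants. Hence $F\bar V=\bar V+s$ for some $\bar V$ and some constant $s$, and $V^\circ=\bar V+s/(1-\gamma)$ is a fixed point. Write the $j$th iterate as $V^\circ+e_j+t_j$, where $t_j$ is constant and $e_j$ vanishes at a fixed state. Then $e_j\to0$. Continuity gives $t_{j+1}=\gamma t_j+o(1)$, so $t_j\to0$ too.

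If $\gamma\tau(M)>1$, choose $U,V$ with $\gamma\operatorname{sp}(MU-MV)>\operatorname{sp}(U-V)$. For a suitable constant $t$, lemma 2.1 gives a process with $T(MU)=V+t$ and $T(MV)=U$. Modulo constants, the iterates alternate between the distinct points $MU$ and $MV$. □

DEFINITION: A *linear class* is a subspace $\Phi\subseteq\mathbb R^S$ which contains the constants and has dimension $d+1\ge2$. It consists of the affine functions of a $d$-dimensional feature vector $\phi(x)$. Its *hull* is $K=\operatorname{conv}\phi(S)$, which is determined up to affine equivalence. A *fit* for $\Phi$ is any mapping $M:\mathbb R^S\to\Phi$ with $Mf=f$ for all $f\in\Phi$.

We will regard members of $\Phi$ both as functions on $S$ and as affine functions of the features. A fit need not be linear or even continuous.

DEFINITION: The two *models* are the simplex $L=\operatorname{conv}\{e_1,\dots,e_{d+1}\}$ and the cross-polytope $L=\operatorname{conv}\{\pm e_1,\dots,\pm e_d\}$. Given a number $u(p)$ at each vertex $p$ of $L$, the *model fit* of $u$ is, respectively,

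$$z\mapsto\sum_i z_i\,u(e_i)\qquad\text{or}\qquad z\mapsto\bar u+\sum_i z_i\,\frac{u(e_i)-u(-e_i)}2,$$

where $\bar u$ is the mean of $u$.

Both model fits are linear in $u$ and reproduce affine functions. Each has span at most $\operatorname{sp}u$ on $L$; for the second, the span is $\max_i|u(e_i)-u(-e_i)|$. The first is an averager. The second, with its intercept deleted, is a signed interpolation like those of [TV96], and related projections onto differences of matched pairs appear in [KMO20].

## 3 Main results: all discounts at once

**Theorem 3.1 (Two shapes)** *A linear class has a safe fit if and only if its hull is affinely equivalent to a simplex or a cross-polytope.*

PROOF: If $K$ is a model, sample one state at each vertex and apply the model fit. This mapping is regular with $\tau=1$, so it is safe.

Conversely, let $M$ be any safe fit. We first show that

$$\operatorname{sp}(MU-f)\le\operatorname{sp}(U-f)\qquad(U\in\mathbb R^S,\ f\in\Phi).\tag{1}$$

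If not, choose $\gamma<1$ with $\gamma\operatorname{sp}(MU-f)>\operatorname{sp}(U-f)$. Add a constant to $f$ so that the ranges of $f-U$ and $\gamma(MU-f)$ have the same midpoint. Lemma 2.1 gives a process with $T(MU)=f$ and $Tf=U$. The iteration then cycles between $MU$ and $f$, a contradiction.

Call two vertices $p,q$ of $K$ an *exposed pair* if some $f\in\Phi$ has its unique maximum on $K$ at $p$ and its unique minimum at $q$. Functions with unique extrema are dense in $\Phi$, so every vertex belongs to an exposed pair. Let $C_1,\dots,C_m$ be the connected components of the graph of exposed pairs. Each has at least two vertices. By the same density,

$$\operatorname{sp}f=\max_i\operatorname{sp}(f|_{C_i})\qquad(f\in\Phi).\tag{2}$$

Let $u$ be any function on the vertices. Let $U$ be any target with $U(x)=u(\phi(x))$ whenever $\phi(x)$ is a vertex. If $f$ exposes $p,q$, then for large $s$,

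$$\operatorname{sp}(U\pm sf)=s\operatorname{sp}f\pm(u(p)-u(q)),$$

and likewise for $MU$. Applying (1) with both signs gives

$$(MU)(p)-(MU)(q)=u(p)-u(q).\tag{3}$$

So we may prescribe a member of $\Phi$ freely on each $C_i$, up to one constant per component. By (2), the prescription determines it up to a global constant. If $m=1$, it follows that $K$ has $d+1$ vertices and is a simplex.

Suppose $m\ge2$, and take two components $C_i,C_j$ of sizes $k,l$. For $p\in C_i$ and $q\in C_j$, prescribe $f_{pq}$ to be the indicator of $p$ on $C_i$, minus the indicator of $q$ on $C_j$, and zero on the other components. Let $a(f)$ be the mean of $f$ on $C_i$ minus its mean on $C_j$. By (2),

$$1\ge f_{pq}(p)-f_{pq}(q)=\Big(1-\frac1k\Big)+\Big(1-\frac1l\Big)+a(f_{pq}).$$

The sum of all the $f_{pq}$ is constant on each component, and hence constant. So the numbers $a(f_{pq})$ average to zero, and $1/k+1/l\ge1$. This forces $k=l=2$.

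The vertices therefore form $d$ pairs. A function whose difference across each pair is $\pm1$ has span 1, so it attains both its maximum and its minimum on every pair. It thus has the same value at all $d$ midpoints. Such functions span $\Phi$, so the midpoints coincide and $K$ is a cross-polytope. □

For $d\ge2$, no fit for a cross-polytope class is a nonexpansion in max norm. Suppose one were. Comparing $U$ with $f+t$ for large $|t|$ shows that $f\le U$ implies $f\le MU$ for $f\in\Phi$, and similarly for upper bounds. In model coordinates take $U=|\phi_1|$, so that $\pm\phi_1\le U\le1\pm\phi_2$. Then $MU$ is at least 1 at $\pm e_1$ and at most 0 at $\pm e_2$, which no affine function is.

**Corollary 3.1** *Weighted least squares on a sample of full rank is safe if and only if all of the following hold:*

1. *$K$ is a simplex or a cross-polytope;*
2. *every sampled feature vector is a vertex of $K$ or the weighted mean of the sample;*
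3. *if $K$ is not a simplex, opposite vertices carry equal total weight.*

PROOF: Let $w$ be the weights, and put the weighted mean at the origin. Then $MU$ is constant exactly when $\sum_xw(x)U(x)\phi(x)=0$.

Suppose $M$ is safe. By (2) and (3), the indicator of a state which is not at a vertex has a constant fit. This gives condition 2. If $K$ is not a simplex, the indicator of all states at two opposite vertices also has a constant fit. By full rank these states have positive total weight. So the origin lies on every diagonal of $K$, and condition 3 follows.

Conversely, assume the three conditions. By full rank every vertex is sampled. Let $g$ be the model fit of the weighted means of $U$ at the vertices. Then $\sum_xw(x)(U-g)(x)\phi(x)=0$, so $MU-g$ is constant and $\tau(M)=1$. □

## 4 A single discount

In practice the discount is fixed, and we need only $\tau<1/\gamma$. It is conceivable that this slack admits entirely new shapes once the number of features is large compared with $1/(1-\gamma)$. We will show that it does not.

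DEFINITION: The *critical discount* $\gamma^*(\Phi)$ is the supremum of the $\gamma<1$ for which $\Phi$ has a regular $\gamma$-safe fit. The *defect* $\delta(\Phi)$ is the infimum of the $\ell_1$ Hausdorff distance between $A(K)$ and $L$. Here $L$ ranges over the two models, and $A$ over the affine bijections from feature space onto the affine hull of $L$.

Shrinking $K$ toward the center of the cross-polytope shows that $\delta\le1$.

**Theorem 4.1 (Critical discount)** *There is an absolute constant $C$ such that every linear class, on every finite state space, satisfies*

$$\tfrac12\,(1-\gamma^*(\Phi))\ \le\ \delta(\Phi)\ \le\ C\,(1-\gamma^*(\Phi)).$$

We begin with the left inequality. In either model, let $D$ be the linear span of $L-L$, with the $\ell_1$ norm $|\cdot|$. Its unit ball is $\frac12(L-L)$. Suppose $K$ is within distance $h<1$ of $L$, and write $\operatorname{sp}_L$ for span over $L$. Then

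$$(1-h)\operatorname{sp}_Lf\le\operatorname{sp}f\le(1+h)\operatorname{sp}_Lf\qquad(f\in\Phi).\tag{4}$$

For each vertex $p$ choose a distribution $\alpha_p$ on $S$ whose mean feature is within $h$ of $p$. Let $BU$ be the model fit of the numbers $\alpha_p\cdot U$. Then $B$ fixes constants, $\operatorname{sp}_LBU\le\operatorname{sp}U$, and $\operatorname{sp}_L(Bf-f)\le h\operatorname{sp}_Lf$ for $f\in\Phi$. So $(B|_\Phi)^{-1}B$ is a linear fit with $\tau\le(1+h)/(1-h)$. Theorem 2.1 gives $\gamma^*\ge1-2h$, as required.

The right inequality takes three steps. We find a point at distance about 1 from every row of a linear fit, use it to show that the defect is small, and then improve "small" to a linear bound. We will need two known results.

**Theorem 4.2 ([Lin64]; see [BL00, chapter 7])** *If a subspace of a finite-dimensional normed space is the image of a $\lambda$-Lipschitz retraction, it is the image of a linear projection of norm at most $\lambda$.*

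**Theorem 4.3 ([Zip81])** *For every $\eta>0$ there is an $\epsilon>0$, independent of $S$ and $k$, with the following property. If a $k$-dimensional subspace $E\subseteq\mathbb R^S$ is the image of a linear projection of max norm at most $1+\epsilon$, then some linear $J:\mathbb R^k\to E$ has $\|v\|\le\|Jv\|\le(1+\eta)\|v\|$ for all $v$.*

For completeness, the appendix proves theorem 4.3.

Apply theorem 4.2 to $\mathbb R^S$ modulo constants, and choose the additive constant of the fitted function so that it agrees with the target at a fixed state. This replaces any regular fit by a linear fit whose $\tau$ is no larger.

### 4.1 Finding a center

A subset of $\ell_1$ with diameter 2 can need a ball of radius nearly 2 to cover it. The rows of a projection behave better. To get a statement free of dimension, we first prove this in an arbitrary real $L^1$ space. A *density* is a nonnegative function with integral 1.

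**Lemma 4.1 (Center)** *Let $r$ be a bounded linear projection on $L^1$ which preserves integrals. Suppose $\|rw\|_1\le\|w\|_1$ whenever $\int w=0$. Then some $\mu\in L^1$ has $\|r\alpha-\mu\|_1\le1$ for every density $\alpha$.*

PROOF: Let $R=\{w:rw=w,\ \int w=0\}$. If $R=\{0\}$, then $r\alpha$ does not depend on $\alpha$ and we are done. Otherwise fix a nonzero $u\in R$. We first find a center for the densities carried by the support of $u$.

Put $A=\{u>0\}$ and $B=\{u<0\}$. Call a function *aligned* if it is nonnegative on $A$, nonpositive on $B$, and zero elsewhere. In steps 1 and 2, $\alpha$ denotes a density on $A$ and $\beta$ a density on $B$.

*Step 1: separators.* Suppose $w=t(\alpha-\beta)$ satisfies $|w|\le|u|$ pointwise for some $t>0$. Then

$$\|u\|_1\le\|rw\|_1+\|r(u-w)\|_1\le\|w\|_1+\|u-w\|_1=\|u\|_1.$$

Equality throughout shows that $r\alpha-r\beta$ is aligned and has norm 2. Such pairs are dense, so the conclusion holds for all $\alpha,\beta$.

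Call $\mu$ a *separator* if $r\alpha-\mu$ and $\mu-r\beta$ are always aligned. For a separator, $\|r\alpha-\mu\|_1+\|\mu-r\beta\|_1=2$. So the first term is a number $\rho(\mu)$ independent of $\alpha$, and $\rho$ is affine on the convex set of separators.

One separator is the function $\mu_A$ which equals the lattice infimum of the $r\alpha$ on $A$, their lattice supremum on $B$, and their common value elsewhere. It exists because any $r\beta$ supplies the necessary bounds. Step 2 will show that $\rho(\mu_A)\le1$. Replacing $u$ by $-u$ then gives a separator with $\rho\ge1$. Some separator therefore has $\rho=1$, and by convexity it is a center for all densities on $A\cup B$.

*Step 2: $\rho(\mu_A)\le1$.* On $L^1(A\cup B)$ define $Nw=rw-(\int w)\mu_A$. This operator preserves alignment. Let $N\alpha$ have integral $a$ on $A$ and $-b$ on $B$. These numbers do not depend on $\alpha$, since $a+b=\rho(\mu_A)$ and $a-b=1-\int\mu_A$. By step 1, $N(-\beta)$ has integral $1-a$ on $A$ and $-(1-b)$ on $B$. In particular $a,b\in[0,1]$.

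Suppose $a+b>1$. Then $b>0$, so by the definition of $\mu_A$ the functions $r\alpha$ do not all agree on $B$. Choose $v=r(\alpha-\alpha')$ which is nonzero on $B$. It is supported in $A\cup B$, satisfies $Nv=v$, and has integral zero on each of $A$ and $B$.

First let $a=1$. Then $N$ maps $L^1(B)$ into itself with norm at most $1-b<1$. Split $v=v_A+v_B$ by support. The function $Nv_A$ agrees with $v_A$ on $A$, and $\|Nv_A\|_1=\|rv_A\|_1\le\|v_A\|_1$. Hence $Nv_A=v_A$. But then $Nv_B=v_B$, so $v_B=0$, a contradiction.

Now let $a<1$. The functional $\omega(w)=b\int_Aw-(1-a)\int_Bw$ is positive on nonzero aligned functions. Checking on $\alpha$ and $-\beta$ shows that $\omega\circ N=\omega$. Write $v=v_1-v_2$, with $v_1,v_2$ aligned and disjointly supported; both are nonzero. The function $Nv_1-v_1=Nv_2-v_2$ is aligned, since at each point one of the $v_i$ vanishes. It is annihilated by $\omega$, so $Nv_i=v_i$.

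Since $\int Nw=(a-b)\int w$ and $a-b\ne1$, each $v_i$ has integral zero. Its part on $A$ is therefore a positive multiple of a density $\alpha_i$. Because $N$ preserves alignment, $N\alpha_i$ is supported within the support of $v_i$. Thus

$$2(a+b)=\|N\alpha_1-N\alpha_2\|_1=\|r(\alpha_1-\alpha_2)\|_1\le2,$$

again a contradiction.

*Step 3: all densities.* Let $\mathcal P$ be the set of densities carried by the support of some member of $R$. A generic linear combination of finitely many members of $R$ has the union of their supports as its support. So the closed unit balls about the points $r\alpha$, $\alpha\in\mathcal P$, have the finite intersection property. By weak-star compactness, the corresponding balls in the bidual have a common point. There is a norm-one projection from the bidual onto $L^1$ [LT79], so there is a common point $\mu\in L^1$.

It remains to show that, for each bounded functional $F$, the supremum of $F\circ r$ over $\mathcal P$ equals its supremum $s$ over all densities. Let $i$ be its infimum over all densities; we may assume $i<s$. Given a small $\eta>0$, choose densities with $F(r\alpha-r\beta)>s-i-\eta$. The function $r\alpha-r\beta$ lies in $R$ and has norm at most 2. So it equals $t(\alpha'-\beta')$ with $0<t\le1$ and $\alpha',\beta'\in\mathcal P$. Applying $r$ again gives $F(r\alpha')-F(r\beta')>s-i-\eta$, and hence $F(r\alpha')>s-\eta$. □

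**Corollary 4.1** *For every $\eta>0$ there is an $\epsilon>0$, independent of $S$ and $\Phi$, with the following property. If a linear fit has $\tau\le1+\epsilon$, then some $\mu\in\mathbb R^S$ has $\|r_x-\mu\|_1\le1+\eta$ for every row $r_x$.*

PROOF: Suppose there are counterexamples $M_n$ on spaces $S_n$, with $\tau(M_n)\to1$. Fix a state $x_0$ in each, and replace every row $r_x$ by $r_x-r_{x_0}+\mathbf 1_{x_0}$. The results are still linear fits and still counterexamples, and their rows have norm at most $1+2\tau(M_n)$. Their transposes are uniformly bounded projections on $\ell_1(S_n)$. They preserve sums, and have norm $\tau(M_n)$ on vectors with sum zero.

The ultraproduct of the spaces $\ell_1(S_n)$ along a free ultrafilter is lattice isometric to an $L^1$ space [Hei80]. The integral is the limit of the coordinate sums, and an element with integral zero has representatives with sum zero. So the ultraproduct of the transposes satisfies lemma 4.1. Let $(\mu_n)$ represent its center. Choose $x_n$ with $\|r_{x_n}-\mu_n\|_1>1+\eta$. The density represented by $(\mathbf 1_{x_n})$ contradicts the lemma. □

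### 4.2 The two cases

The total mass of the center decides which model we are near.

**Lemma 4.2** *For every $h>0$ there is an $\epsilon>0$ such that every linear class having a linear fit with $\tau\le1+\epsilon$ has $\delta<h$.*

PROOF: Take $\eta$ small, and take $\epsilon\le\eta$ and $\mu$ from corollary 4.1. Let $\kappa=\sum_x\mu(x)$, and write $c(f)=\frac12(\max f+\min f)$. For $f\in\Phi$,

$$|f(x)-c(f)+\kappa c(f)-\mu\cdot f|=|(r_x-\mu)\cdot(f-c(f))|\le\tfrac12(1+\eta)\operatorname{sp}f.$$

Evaluating at a maximizer and at a minimizer of $f$ gives

$$|\kappa c(f)-\mu\cdot f|\le\tfrac12\eta\operatorname{sp}f.\tag{5}$$

Below, $o(1)$ means a quantity which tends to zero with $\eta$, uniformly in everything else. Recall that the $\ell_1$ Hausdorff distance between compact convex sets is the largest difference of their support functions over $\|v\|\le1$.

*Case $|\kappa|\ge\sqrt\eta$.* Let $E=\{f\in\Phi:\mu\cdot f=0\}$, a complement of the constants in $\Phi$. On $E$, (5) gives $|c(f)|\le\frac12\sqrt\eta\operatorname{sp}f$. Since $\|f\|=\frac12\operatorname{sp}f+|c(f)|$, the mapping $U\mapsto MU-\kappa^{-1}\mu\cdot MU$ is a projection onto $E$ of max norm $1+o(1)$. Take $J$ from theorem 4.3, and use the features $\phi_i=Je_i$. The support function of $K$ is then

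$$\max Jv=\|Jv\|+o(1)=\|v\|+o(1).$$

So $K$ is within $o(1)$ of the cross-polytope.

*Case $|\kappa|<\sqrt\eta$.* Now (5) gives $|\mu\cdot f|\le\sqrt\eta\,\|f\|$ on $\Phi$. By the Hahn–Banach theorem, some $\nu$ with $\|\nu\|_1\le\sqrt\eta$ agrees with $\mu$ on $\Phi$. The rows $r_x-\mu+\nu$ define a projection onto $\Phi$ of max norm $1+o(1)$. Take $J:\mathbb R^{d+1}\to\Phi$ from theorem 4.3, and put $z=J^{-1}1$. Then $\|z\|\le1$, and for each $i$,

$$2\le\max_\pm\|1\pm Je_i\|\le(1+o(1))(1+|z_i|).$$

So $|z_i|=1-o(1)$. After composing $J$ with $\operatorname{diag}(z)$, we may assume that $J1=1$ and that $J$ and $J^{-1}$ have norm $1+o(1)$. The features $\phi_i=Je_i$ now sum to 1, and

$$\max Jv=\|J(v+2)\|-2=\|v+2\|-2+o(1)=\max_iv_i+o(1).$$

So $K$ is within $o(1)$ of the simplex. □

### 4.3 A linear bound

**Lemma 4.3** *There is an absolute $h>0$ such that, if $\delta(\Phi)<h$ and $\Phi$ has a linear fit with $\tau\le1+\epsilon\le1+h$, then $\delta(\Phi)=O(\epsilon)$. All implied constants are absolute.*

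PROOF: If $d=1$ then $\delta=0$, so let $d\ge2$. Choose features with $K$ within $h$ of a model $L$. For $w\in\mathbb R^S$ with sum zero, the vector $\sum_xw(x)r_x$ depends only on $v=\sum_xw(x)\phi(x)\in D$. Call it $\Lambda v$. The map $\Lambda$ is linear, $\Lambda v$ has sum zero, and

$$\sum_x(\Lambda v)(x)\phi(x)=v,\qquad\|\Lambda(a-b)\|_1\le2+2\epsilon\quad(a,b\in K).$$

By (4), $\Lambda$ has norm at most 2 on $D$.

Let $\tilde\phi(x)$ be a vertex of $L$ nearest to $\phi(x)$, and call $\tilde\phi^{-1}(p)$ the *cell* of $p$. Distinct vertices are at distance 2, so $x$ is in the cell of $p$ whenever $|\phi(x)-p|<1$. We will correct the coordinates by the linear map

$$Gv=\sum_x(\Lambda v)(x)\tilde\phi(x),$$

which sends $D$ to $D$ and satisfies $|Gv|\le\|\Lambda v\|_1$.

Consider the pairs of vertices $p,q$, with $q\ne p$ in the simplex and $q=-p$ in the cross-polytope. The vectors $\frac12(p-q)$ are the extreme points of the unit ball of $D$. For one such pair, let $f$ be the affine function which is 1 at $p$, $-1$ at $q$, and 0 at the other vertices. It is 1-Lipschitz, and $|z-p|\le2(1-f(z))$ on $L$. Therefore

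$$|z-p|\le2\big(\max_Kf-f(z)\big)+5h\qquad(z\in K),\tag{6}$$

and symmetrically for $q$.

Let $a$ and $b$ maximize and minimize $f$ on $K$, and let $w=\Lambda(a-b)$. Its positive and negative parts have a common mass $t\le1+\epsilon$, and $w\cdot f=\operatorname{sp}f$. Hence

$$w^+\cdot(\max f-f)+w^-\cdot(f-\min f)=(t-1)\operatorname{sp}f\le3\epsilon.$$

In particular $t\ge1$. By (6), $\max f-f\ge\frac14$ outside the cell of $p$, and symmetrically for $q$. So there are distributions $\alpha_{pq}$ and $\alpha_{qp}$, on the cells of $p$ and $q$ respectively, with

$$w=\alpha_{pq}-\alpha_{qp}+O(\epsilon),\qquad G(a-b)=p-q+O(\epsilon).$$

Errors here are measured in $\ell_1$. By (6), $a-b=p-q+O(h)$. Since this holds for every pair, $\|G-I\|=O(h)$. Thus $G^{-1}$ has norm at most 2, and

$$\Lambda G^{-1}(p-q)=\alpha_{pq}-\alpha_{qp}+O(\epsilon).\tag{7}$$

Change coordinates by the affine map which has linear part $G$ and fixes one vertex of $L$. The new hull $K'$ has diameter at most $2+2\epsilon$, and the new features have norm at most 2. Write $p+t_{pq}\in K'$ for the new mean feature of $\alpha_{pq}$. By (7), $t_{pq}=t_{qp}+O(\epsilon)$. We claim that all the offsets agree to within $O(\epsilon)$.

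In the simplex, take a third vertex $o$. Apply (7) to $p-q=(p-o)+(o-q)$ and restrict to the cell of $p$. This gives $\alpha_{pq}=\alpha_{po}+O(\epsilon)$, so $t_{pq}=t_{po}+O(\epsilon)$. Any two offsets are joined by at most three comparisons of these two kinds.

In the cross-polytope, let $t$ be the difference between the offsets on axes $i\neq j$. The bound on the diameter gives

$$2+|t|=\max_{\pm,\pm}|\pm e_i\pm e_j+t|\le2+O(\epsilon).$$

This proves the claim in both cases.

After a translation, then, every vertex of $L$ is within $O(\epsilon)$ of $K'$. In either model, a point $z\in K'\setminus L$ is at distance $|z|-1$ from $L$, and at distance $|z|+1$ from some vertex. (In the simplex, choose a vertex at which $z$ has a negative coordinate.) The bound on the diameter now gives $|z|-1=O(\epsilon)$. □

We can now finish the proof of theorem 4.1. For every $\gamma<\gamma^*$, theorems 2.1 and 4.2 give a linear fit with $\tau\le1/\gamma$. If $1-\gamma^*$ is below a suitable absolute constant, lemmas 4.2 and 4.3 apply as $\gamma\uparrow\gamma^*$, and give $\delta=O(1-\gamma^*)$. Otherwise the same bound follows from $\delta\le1$. □

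## 5 Nonlinear classes and goal states

A smooth nonlinear class must obey the same restriction at every point.

**Corollary 5.1** *Let $M$ be regular and $\gamma$-safe, with $M\circ M=M$. Suppose that near $f$ its image is a $C^1$ submanifold of dimension at least 2, with tangent space $\Phi$ at $f$. Then $\delta(\Phi)\le C(1-\gamma)$.*

PROOF: The image is closed under adding constants, so $\Phi$ is a linear class. Modulo constants, the mappings $U\mapsto(M(f+tU)-f)/t$ are $1/\gamma$-Lipschitz and fix zero. Along some sequence $t\to0$ they converge locally uniformly. The limit takes values in $\Phi$. It fixes each $U\in\Phi$, since $f+tU$ is within $o(t)$ of a fixed point of $M$. Theorems 4.2 and 2.1 give $\gamma^*(\Phi)\ge\gamma$, and theorem 4.1 applies. □

For nondiscounted processes, Gordon's backup resets the value of the goal to zero. This convention destroys the identity $T(V+t)=TV+\gamma t$, and the exceptional family does not survive it. The process in his figure 3 exploits any negative weight.

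**Theorem 5.1** *Let $M$ be linear with $M1=1$, and suppose that $M_{yg}<0$. Then approximate value iteration diverges on some proper nondiscounted Markov process with goal $g$.*

PROOF: Let all costs be zero. From every state other than $g$, move to $y$ with probability $1-\eta$ and to $g$ with probability $\eta$. The indicator of $S\setminus\{g\}$ is an eigenvector of $T\circ M$. Its eigenvalue is $1-(1-\eta)M_{yg}-\eta M_{gg}$, which exceeds 1 for small $\eta>0$. □

## 6 What do the exceptional fits compute?

The argument of [Gor95, theorem 6.2] carries over to the span seminorm. Let $M$ be a regular safe fit, let $V^\circ$ be the limit of the iteration, and let $V^*$ be the optimal value function. For $f\in\Phi$ we have $\operatorname{sp}(V^\circ-f)\le\gamma\operatorname{sp}(V^\circ-V^*)+\operatorname{sp}(V^*-f)$. Hence

$$\operatorname{sp}(V^\circ-V^*)\le\frac2{1-\gamma}\min_{f\in\Phi}\operatorname{sp}(V^*-f).$$

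The additive constant left out by this bound has no effect on greedy policies.

Gordon also showed that an averager solves a derived MDP exactly. The cross-polytope fit solves a game. Let $x_p$ be the sampled state at the vertex $p$. The positions of the game are the vertices, and its discount is $\gamma$. At position $p$ a fair coin is tossed.

- On heads, the minimizing player chooses an action at $x_p$ and pays its cost.
- On tails, the maximizing player chooses an action at $x_{-p}$, and the minimizer pays the negative of its cost.

If the action leads to the state $y$, the vertex $\operatorname{sgn}(\phi_j(y))e_j$ is drawn with probability $|\phi_j(y)|$, and the game ends with the remaining probability. The next position is the drawn vertex after heads, and its negative after tails.

**Theorem 6.1 (Derived game)** *Associate with $V=t+\theta\cdot\phi$ the position values $W(p)=\theta\cdot p$. One step of approximate value iteration with the cross-polytope fit changes $W$ by one exact backup of this game.*

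PROOF: The expected value of $W$ at the drawn vertex is $\theta\cdot\phi(y)$. So the game's backup at $p$ is $\frac12T(\theta\cdot\phi)(x_p)-\frac12T(\theta\cdot\phi)(x_{-p})$. This equals $\frac12(TV)(x_p)-\frac12(TV)(x_{-p})$, which is the new value of $\theta\cdot p$. □

## 7 Examples

### 7.1 Regression on a line

Gordon's figure 2 fits a line at the points $0,1,2$, and exaggerates by a factor of $\frac76$. The hull is a segment and the middle sample is the mean. By corollary 3.1 the fit is safe on any finite state space in $[0,2]$ which contains the sample. With four equally spaced points we have instead $\tau=\frac65$, and convergence can fail at any discount above $\frac56$.

### 7.2 CMACs

The fitted values reported for Gordon's figure 3 are those of the CMAC with one state for each pair of its four fields. Its hull is an octahedron, with complementary pairs $x,\bar x$ at opposite vertices. Least squares gives

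$$(MU)(x)=\operatorname{mean}U+\tfrac12\big(U(x)-U(\bar x)\big).$$

This is the cross-polytope fit. Its max norm is $\frac53$, and it is safe. Putting $\eta=\frac1{20}$ in theorem 5.1 recovers Gordon's rate of divergence, $\frac{77}{60}$, for a goal which is reset.

Few CMACs share this property. Suppose that each state activates exactly two fields. Every activation pattern is a vertex of the hull. If the hull is a simplex, the CMAC is a lookup table on patterns. If it is a cross-polytope with $d\ge2$, then the $d$ opposite pairs of patterns have the same sum. Two overlapping patterns are determined by their sum, so each opposite pair must partition the same four fields. Apart from lookup tables, then, just two sets of patterns admit a safe fit: the $2\times2$ grid and the six-state design above.

## 8 Conclusions and further research

Among linear classes with an intercept, allowing exaggeration adds exactly one family to those which averagers can fit. Fixing the discount adds only classes within distance $O(1-\gamma)$ of the two families, in any dimension. A safe hull has at most $2d$ vertices. So with binary features, or features of unit Euclidean length, a guarantee for all discounts requires at least half as many parameters as there are distinct feature vectors.

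Several questions remain. Our constant $C$ is not explicit, because corollary 4.1 uses compactness. Theorem 4.1 concerns regular fits, while theorem 3.1 needs no such restriction. We have also not classified the classes which omit the constants.

## A Projections of small max norm

We prove theorem 4.3. The plan of alternately finding a rough piece and reducing its error is the one used in [Kit24]. Fix a small absolute constant $h$, and let $\epsilon$ be much smaller than $h^2$.

Let $Y$ be the dual of $E$, and let $\phi(x)\in Y$ be evaluation at $x$, so that $\|\phi(x)\|\le1$. The transpose of the projection gives a linear $\Lambda:Y\to\ell_1(S)$ with

$$\sum_x(\Lambda v)(x)\phi(x)=v,\qquad\|v\|\le\|\Lambda v\|_1\le(1+\epsilon)\|v\|.$$

It suffices to show that $Y$ is $(1+O(\epsilon))$-isomorphic to an $\ell_1$ space. For a unit vector $y$, put $\phi_y(x)=\operatorname{sgn}((\Lambda y)(x))\,\phi(x)$. Call $y$ an *atom* if

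$$\sum_x|(\Lambda y)(x)|\,\|\phi_y(x)-y\|\le h.$$

Its *cell* is the set of $x$ with $\phi(x)$ within $\frac14$ of $\pm y$. Its *functional* is $\ell(v)=\sum\pm(\Lambda v)(x)$, summed over the cell with the corresponding signs. Markov's inequality shows that $\Lambda y$ has mass $O(h)$ outside the cell, and that $\ell(y)\ge1-O(h)$.

Suppose some atoms have disjoint cells with union $Z$, and their functionals all vanish at $v$. In the expansion of $v$ we may subtract the appropriate $\pm y$ from each $\phi(x)$ with $x\in Z$. This gives $\|v\|\le\frac14\|\Lambda v|_Z\|_1+\|\Lambda v|_{S\setminus Z}\|_1$, and so

$$\|\Lambda v|_Z\|_1\le\tfrac43\epsilon\|v\|.\tag{8}$$

*Reducing the error.* Let $y$ be an atom, and suppose $\|z\|\le1$ and $\ell(z)\ge0.9$. Write $z=ty+v$ with $\ell(v)=0$. By (8), $1+\epsilon\ge\|\Lambda z\|_1\ge t+\|v\|-O(h)$. Hence $\|z-y\|\le0.2+O(h)\le\frac14$.

Now let $y'$ maximize $\ell$ on the unit ball. Then

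$$\sum_x|(\Lambda y')(x)|\,\big(\ell(y')-\ell(\phi_{y'}(x))\big)\le\epsilon\,\ell(y').$$

So all but $O(\epsilon)$ of the mass of $\Lambda y'$ lies in the cell of $y$, with the correct sign. In particular $\ell(y')=1+O(\epsilon)$.

*Splitting off the atoms.* Take a maximal family of atoms $y_i$ with disjoint cells, possibly empty. Let $Y_0$ be the intersection of the kernels of their functionals $\ell_i$. The matrix $(\ell_j(y_i'))$ is $I+O(\epsilon)$ as an operator on $\ell_1$. So each $v$ is uniquely $\sum_it_iy_i'+\pi v$ with $\pi v\in Y_0$. Comparing masses inside and outside the cells, and using (8), gives

$$\|v\|\ge(1-O(\epsilon))\Big(\sum_i|t_i|+\|\pi v\|\Big).\tag{9}$$

If $Y_0=\{0\}$ we are done. Suppose instead that $n=\dim Y_0\ge1$.

*Finding another atom.* Let $\nu(x)$ be the maximum of $|(\Lambda v)(x)|$ over the unit ball of $Y_0$. Expanding $v$ in an Auerbach basis shows that $\sum_x\nu(x)\le(1+\epsilon)n$. On $Y_0$ define the quadratic form

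$$q(v)=\sum_{\nu(x)>0}\frac{(\Lambda v)(x)^2}{\nu(x)}.$$

It is at most $1+\epsilon$ on the unit ball. The matrix $Q_{xz}=(\Lambda\pi\phi(x))(z)$ is a projection of rank $n$, and its column $z$ vanishes when $\nu(z)=0$. The inequality between arithmetic and geometric means gives

$$n=\sum_{x,z}Q_{xz}Q_{zx}\le\sum_x\nu(x)\,q(\pi\phi(x)).$$

By (9), $\|\pi\|\le1+O(\epsilon)$. So some unit vector $y\in Y_0$ has $q(y)\ge1-O(\epsilon)$.

Put $w_x=|(\Lambda y)(x)|$ and $z_x=\pi\phi_y(x)$. Since $\sum_xw_xz_x=y$, expanding the square gives $\sum_xw_x\,q(z_x-y)=O(\epsilon)$. Let $H=\{x:w_x\ge\nu(x)/2\}$. Then $\nu(H)\le3$. Because $\|\Lambda y\|_1-q(y)=O(\epsilon)$, the vector $\Lambda y$ has mass $O(\epsilon)$ outside $H$.

By the Cauchy–Schwarz inequality, $\Lambda z_x$ and $\Lambda y$ differ on $H$ by at most $s_x=\sqrt{3q(z_x-y)}$ in $\ell_1$. Since $\|\Lambda z_x\|_1\le1+O(\epsilon)$, it follows that $\|z_x-y\|\le2s_x+O(\epsilon)$. Also (9) gives

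$$\|\phi_y(x)-z_x\|\le1-\|z_x\|+O(\epsilon)\le\|z_x-y\|+O(\epsilon).$$

Therefore $\sum_xw_x\|\phi_y(x)-y\|=O(\sqrt\epsilon)\le h$, and $y$ is an atom. Since $\ell_i(y)=0$ and $\ell_i(y_i)\ge1-O(h)$, we have $\|y\pm y_i\|>\frac12$. So the cell of $y$ is disjoint from all the others, contrary to maximality. □
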